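\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\law}{\mathsf{N}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\us}{u^\star}
\newcommand{\qs}{q^\star}
\newcommand{\ws}{w^\star}
\newcommand{\ub}{\bar u}

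\title{Distributionally Robust Optimization in\\ Polylogarithmically Many Passes, for Every Shift Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the incremental first-order complexity of distributionally robust optimization with $n$ smooth convex losses and a ridge penalty. For every convex uncertainty set and every shift cost, including zero, we prove that $O((n\ln^{18}\kappa+\kappa^{C})\ln(1/\eps))$ oracle calls suffice in expectation. Here $C$ is a universal constant, and $\kappa$ is the condition number of the losses times the largest likelihood ratio in the uncertainty set. On a large dataset, the conditional value-at-risk (CVaR) and all other spectral risk measures therefore need only polylogarithmically many passes per digit of accuracy. The best previous bound that holds uniformly in the shift cost is that of full-batch methods, whose number of passes is the square root of the condition number. The result needs no Lipschitz constant, no separation of the losses and no bound on the dimension. It is a statement about oracle calls: the algorithm is obtained from the minimax theorem and is not computationally efficient.
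\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\ell_1,\dots,\ell_n:\R^d\to\R$ be convex and $L$-smooth, and suppose that an oracle call returns $(\ell_i(w),\nabla\ell_i(w))$ for one index $i$ and one point $w$. A central fact about empirical risk minimization (ERM),
\begin{equation}\label{eq:erm}
\min_{w\in\R^d}\ \frac1n\sum_{i=1}^n\ell_i(w)+\frac\mu2\norm{w}^2,
\end{equation}
is that conditioning stops mattering once the dataset is large. Variance reduction solves \eqref{eq:erm} in $O((n+L/\mu)\ln(1/\eps))$ calls \citep{johnson2013,defazio2014}, which is a constant number of passes per digit when $n\ge L/\mu$.

Distributionally robust optimization (DRO) replaces the average by a worst-case reweighting:
\begin{equation}\label{eq:dro}
\min_{w\in\R^d}\Big[F(w):=\risk(\ell(w))+\frac\mu2\norm w^2\Big],\qquad
\risk(l):=\max_{q\in\Pcal}\big\{q^\top l-\nu D(q)\big\}.
\end{equation}
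The \emph{uncertainty set} $\Pcal$ is a nonempty closed convex subset of the probability simplex, the penalty $D$ is convex and continuous on $\Pcal$, and $\nu\ge0$ is the \emph{shift cost}. A spectral risk measure takes $\Pcal$ to be the convex hull of the permutations of a spectrum $\sigma_1\le\dots\le\sigma_n$. We write
\[
\kappa_\Pcal:=n\max_{q\in\Pcal}\norm q_\infty,\qquad \kappa:=\max\{2,\ \kappa_\Pcal L/\mu\}.
\]
For spectral risks $\kappa_\Pcal=n\sigma_n$. This is a constant for the CVaR, the extremile and the exponential spectral risk with fixed parameters.

\citet{mehta2024prospect} showed that their Prospect algorithm attains the ERM-like rate $O((n+\kappa)\ln(1/\eps))$ on spectral risks when the shift cost is large. Their bound diverges as $\nu\to0$. The classical risk measures have $\nu=0$, and there the guarantee needs the losses to be distinct at the minimizer, although minimizers of nonsmooth objectives often lie at ties. \emph{We ask whether the insensitivity of ERM to conditioning extends to DRO with no help from the shift cost.}

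\paragraph{Contributions.}
We show that it does, up to logarithmic factors. Theorem~\ref{thm:main} solves \eqref{eq:dro} with
\[
O\big((n\ln^{18}\kappa+\kappa^C)\ln(1/\eps)\big)
\]
expected oracle calls, for all $\Pcal$, $D$ and $\nu\ge0$. Even a constant-factor reduction of the error needs $\Omega(n)$ calls, since a single unseen affine loss can move the minimizer of \eqref{eq:erm} arbitrarily. So for $n\ge\kappa^C$ the cost of such a reduction is determined up to logarithmic factors. For bounded $\kappa_\Pcal$ and larger condition numbers, Corollary~\ref{cor:variants} still saves a fixed power of $n$ over full-batch methods.

\paragraph{Related Work.}
The linear rates known for incremental DRO methods rely on the penalty. Suppose that the losses are $G$-Lipschitz and $\nu D$ is $\bar\nu$-strongly convex, and let $\Gamma=nG^2/(\mu\bar\nu)$. LSVRG \citep{mehta2023lsvrg} is analyzed for small $\Gamma$. The bound for Prospect grows like $n\Gamma^3$ as $\nu\to0$. Drago \citep{mehta2024drago} handles general uncertainty sets in $O((n+\kappa+n\sqrt\Gamma)\ln(1/\eps))$ calls. For $\nu=0$, the stochastic methods of \citet{levy2020}, \citet{carmon2022} and \citet{ge2024} have complexity polynomial in $1/\eps$. Adaptive sampling schemes for the CVaR are proposed by \citet{curi2020} and \citet{asness2026}.

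A linear rate that is uniform in $\nu$ follows from linearizing all $n$ losses inside $\risk$ at every step. With acceleration this takes about $\sqrt{L/\mu}\,\ln(1/\eps)$ passes \citep[Section 2.3]{nesterov2018}. \citet{lan2023} prove this rate for general risk measures, together with a matching lower bound on the number of full rounds. To our knowledge no better uniform bound on oracle calls was available, even for the CVaR at level $1/2$. Some dependence on $\kappa_\Pcal$ is unavoidable, because the maximum of $n$ smooth losses, where $\kappa_\Pcal=n$, requires polynomially many passes however large $n$ is \citep{carmon2021}.

Our proof borrows three tools. Passing to a Bayesian problem by the minimax theorem, and paying for queries with posterior variance, follows work on bandit convex optimization \citep{russo2016,bubeck2015}. Making a sequence look random to all cheap tests combines the hybrid argument of \citet{yao1982} with a potential argument in the style of \citet{trevisan2009}. The key probabilistic input is the reverse hypercontractive inequality of \citet{mossel2013}.

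\section{Minimizing Robust Risk without a Shift Cost}\label{sec:problem}

Prospect estimates the worst-case weights from a table of stale losses. This works because the weights are a Lipschitz function of the losses, with constant $1/\bar\nu$. When $\nu=0$, an arbitrarily small error in the table can change the weights completely. This section describes what replaces the table and why the replacement needs few updates.

Throughout, $\norm\cdot$ is the Euclidean norm and $W$ is the closed unit ball of $\R^d$. For $a,b\in\R^n$ we use the \emph{normalized} inner product $\ip{a,b}=\frac1n\sum_ia_ib_i$. Products and quotients of vectors in $\R^n$ are coordinatewise.

\paragraph{The Local Problem.}
One pass reveals the tangents of all losses at the current point. However steep they are, they can be absorbed into a known function $H$, and only the curvature of the losses remains unknown. After rescaling (Lemma~\ref{lem:local}), this leads to the following problem with $\gamma=1/(4\kappa)$.

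We are given $\gamma\in(0,1/8]$ and $H:W\times\R^n\to\R$ such that $H(u,v)-\frac\gamma2\norm u^2$ is jointly convex and
\[
|H(u,v)-H(u',v')|\le2\norm{u-u'}+\tfrac1n\norm{v-v'}_1 .
\]
An \emph{instance} is a triple $(f,\us,\qs)$. The functions $f_1,\dots,f_n$ are convex and $\frac14$-smooth with $|f_i(0)|\le\frac14$ and $\norm{\nabla f_i(0)}\le\frac14$. The point $\us\in W$ and the weights $\qs\in[0,1]^n$ satisfy, with $H^\star:=H(\us,f(\us))$,
\begin{equation}\label{eq:opt}
H(u,v)\ge H^\star+\ip{\qs,\ v-f(\us)-\nabla f(\us)(u-\us)}+\frac\gamma2\norm{u-\us}^2
\qquad\text{for all }u,v.
\end{equation}
Thus $\us$ minimizes $H(u,f(u))$ and $\qs$ is a vector of multipliers. The task is to locate $\us$ within distance $\gamma^2$ by querying the $f_i$.

We round queries and answers to fixed finite sets. A query $(i,u)$ with $u\in W$ is moved to a fine net of $W$, and the tangent found there is rounded and lowered slightly. The result is an affine function $T_{i,u}$ that, on $W$, lies below the exact tangent of $f_i$ at $u$ and within $n^{-4}$ of it. For any two answers $T,T'$ for the same index $i$,
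\begin{equation}\label{eq:lip}
0\le f_i-T\le1\ \text{ on }W,\qquad\text{and}\qquad T,\quad f_i-T,\quad T-T'\quad\text{are $1$-Lipschitz on }W.
\end{equation}

\paragraph{Bias Reduction via a Posterior.}
After rounding there are finitely many deterministic algorithms with a given budget. By the minimax theorem it is then enough to succeed on average under each finitely supported prior on instances, using an algorithm that knows the prior. Fix such a prior.

The \emph{state} $s$ is the history of queries, answers and coin tosses, and $\E_s$ is the conditional expectation given $s$. Let
\[
\ub=\E_s\us,\qquad V=\E_s\norm{\us-\ub}^2,\qquad r_i=\E_s\big[(f_i-T^s_i)(\us)\big]\in[0,1],
\]
where $T_i^s$ is the answer received for index $i$ whose value at $\ub$ is largest. The \emph{gap} $r_i$ is the expected error of our model of $f_i$ at the solution. As the state evolves, $\ub$ is a martingale and $V$ is a supermartingale. Each $r_i$ is also a supermartingale, because $T_i^s$ remains available at later states. The next lemma says that while $V$ is large, there is model error to be found at the known point $\ub$.

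\begin{lemma}\label{lem:gap}
In every state, $\ip{\E_s\qs,r}+\frac\gamma2V\le\E_s\ip{\qs,(f-T^s)(\ub)}$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:opt} with $u=\ub$ and $v=\E_sf(\us)=T^s(\ub)+r$, and bound the tangent at $\us$ above by $f(\ub)$. Then take $\E_s$ and use Jensen's inequality $H(\ub,v)\le\E_sH^\star$.
\end{proof}

\paragraph{Bounding the Search via Rehearsal.}
The algorithm samples the indices that are likely to reveal model error, and it \emph{marks} an index when some is found. The difficulty is to show that this search ends after few passes. A marked index $i$ is a candidate for two roles. It may have a large model error $Y_i$ at the solution, and it may have a large weight $\qs_i$.

Before each stage of the search, we \emph{rehearse} on purely random sets of indices. This produces scales $c_i>0$ such that, on a random set, neither the ratios $Y_i/c_i$ nor the products $c_i\qs_i$ could be large on average. Both statements concern the value of a convex program that involves only $\mathrm{poly}(1/\gamma)$ of the losses. The algorithm runs every cheap test that would help predict its marks, so these programs cannot tell the marked set from a random one. Both bounds therefore hold for the real marks. The scales cancel in their geometric mean, and what is left is a bound on the length of the search.

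\section{The Scout Algorithm}\label{sec:algo}

We now define the Bayesian algorithm, which we call Scout. Its parameters are
\[
\Lambda=\lceil C_0\log_2(1/\gamma)\rceil,\quad \delta=2^{-\Lambda},\quad J=\delta^{-4},\quad Q=\delta^{-9}\ln n,\quad P=\lceil C_1\Lambda^{17}\rceil,\quad
\Dcal=\{1,\tfrac12,\tfrac14,\dots,2\delta\},
\]
and $\theta_{\min}$ is the largest power of two not exceeding $\gamma^5/160$. Note that $|\Dcal|=\Lambda$. The universal constant $C_1$, and then $C_0$, are taken large enough. In particular
\begin{equation}\label{eq:params}
\theta_{\min}\ge\sqrt\delta,\qquad \max\{P,100\Lambda^3\}\le1/\sqrt\delta,\qquad\text{and we assume}\qquad n\ge\delta^{-40}.
\end{equation}

\paragraph{Instantiating the Search.}
The algorithm keeps a \emph{target} $u\in W$ and an \emph{anchor} $x$ close to $\ub$. To \emph{probe} index $i$ is to query it at $u$ and at $x$. A superscript $+$ denotes a quantity just after a probe. The probe reveals the \emph{label}
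\[
a_i=\big(\lfloor T_{i,u}(u)/\delta^2\rfloor,\ \lfloor T_{i,x}(x)/\delta^2\rfloor\big),
\]
which takes at most $9\delta^{-4}$ values. The uncertainty about the labels is $U=\frac1n\sum_i\sum_a\operatorname{Var}_s(\ones\{a_i=a\})\le1$. For each possible label $a$, define
\begin{gather*}
r_i(a)=\E_s[(f_i-T_i^s)(\us)\mid a_i=a],\qquad
\Delta_i(a)=r_i(a)-\E_s[r_i^+\mid a_i=a],\\
g_i(a)=\begin{cases}r_i(a)&\text{if }r_i(a)\ge2r_i,\\ \Delta_i(a)&\text{otherwise,}\end{cases}
\qquad\qquad \Pi=\frac1n\sum_{i=1}^n\E_s[\qs_i\,g_i(a_i)].
\end{gather*}
Then $\E_s\,r_i(a_i)=r_i$ and $0\le\Delta_i(a)\le g_i(a)\le r_i(a)\le1$. The \emph{gain} $g_i$ credits a probe for improving the model, or for revealing that the model is at least twice as bad as expected. When the total gain $\Pi$ is large, much of it is carried by indices that behave alike.

\begin{lemma}\label{lem:class}
If $\Pi>\theta\ge\theta_{\min}$, there are a \emph{class} $(b,\lambda,\tau)\in\Dcal^3$, a \emph{pool} of at least $\tau n$ indices, and for each $i$ in the pool a function $\varphi_i$ of the label, such that
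\begin{equation}\label{eq:class}
0\le\varphi_i(a)\le\frac{g_i(a)}{2b}\ones\{b<r_i(a)\le2b\},\qquad
\E_s\varphi_i(a_i)=\lambda,\qquad
\E_s[\qs_i\varphi_i(a_i)]\ge\frac{\theta}{64\Lambda^3b\tau}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{sec:step1}. For $\pi\in(0,1]$, let $\law_\pi$ be the law of a vector $\alpha\in[0,1]^n$ with independent coordinates, each uniform on $(0,1]$ with probability $\pi$ and zero otherwise. Scout is given in Algorithm~\ref{alg:scout}. All ties are broken by fixed measurable rules.

\begin{algorithm}[t]
\caption{Scout}\label{alg:scout}
\begin{algorithmic}[1]
\Statex {\bf Inputs:} the function $H$, the constant $\gamma$, and a finitely supported prior on instances.
\State Query every index at $0$, and set $x\gets\ub$.
\For{$\theta=1,\frac12,\dots,\theta_{\min}$}\Comment{\textbf{Phase $\theta$}}
  \For{$(\lambda,\tau)\in\Dcal^2$} call \textsc{Rehearse}$(1-(1-\lambda)^{2P/\tau},\theta)$ $J$ times.\EndFor
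\EndFor
\State {\bf Output} $\ub$.
\Statex
\Procedure{Settle}{$u,\theta$}
\Loop
  \If{$\norm{\ub-x}>\delta^2$} $x\gets\ub$.
  \ElsIf{a deterministic procedure with at most $Q$ queries lowers $V+U$ by more than $\delta^{14}$ in expectation}
     \State Run it.\Comment{\textbf{Test}}
  \ElsIf{$\Pi>\theta$}
     \State Apply Lemma~\ref{lem:class} and draw $i$ uniformly from the pool.
     \State Probe $i$, and give it a mark of level $b$ with probability $\varphi_i(a_i)$.\Comment{\textbf{Search probe}}
  \Else{} \Return
  \EndIf
\EndLoop
\EndProcedure
\Statex
\Procedure{Rehearse}{$\pi,\theta$}
\State Freeze $T\gets T^s$. Write $B=f-T$ and $H_T(u,y)=H(u,T(u)+y)$. Set $c^{(0)}\gets\theta\ones$.
\For{$t=1,\dots,J$}
  \State Set $\omega^{(t)}\gets\theta/(\pi c^{(t-1)})$ and draw $\alpha^{(t)}\sim\law_\pi$.
  \State Let $h_t(u)=\min_{y\in[0,1]^n}\{H_T(u,y)-\ip{\alpha^{(t)}\omega^{(t)},y}\}$ and $u_{t,1}=0$.
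  \For{$k=1,\dots,J$}
    \State \textsc{Settle}$(u_{t,k},\theta)$. Let $s$ be the resulting state.
    \State Draw $j=j_{t,k}$ uniformly from $[n]$, probe it, and set $z_{t,k}\gets\E_s[\qs_j\mid a_j]$.
    \State Let $\xi$ be a subgradient at $u_{t,k}$, of norm at most $4$, of $h_t+z_{t,k}(T_{j,u_{t,k}}-T_j)$.
    \State $u_{t,k+1}\gets\operatorname{Proj}_W(u_{t,k}-\xi/\sqrt J)$.
  \EndFor
  \State Let $\hat u_t=\frac1J\sum_{k\le J}u_{t,k}$, and let $\hat y_t$ attain the minimum in $h_t(\hat u_t)$.
  \State $c^{(t)}\gets c^{(t-1)}+\alpha^{(t)}\hat y_t/(\pi J)$.\Comment{\textbf{Scale update}}
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Computational Aspects.}
We count oracle calls only. Scout computes posteriors and searches over decision trees, and the prior-free algorithm is an optimal mixed strategy of a very large finite game. Substantial computation between calls is to be expected in any bound that is uniform in $\nu$. For affine losses and $\nu=0$, one pass determines the CVaR problem, and what remains is a quadratic program of support vector type. Full-batch linearization methods solve such a program at every step. Our algorithm does far more work than that and is not a practical method.

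\paragraph{Convergence Analysis.}
Assume that each $\ell_i$ is convex and $L$-smooth, that $\mu>0$, and that $L$, $\mu$ and $\risk$ are known. Let $\ws$ minimize $F$. The following is our main result, proved in Appendix~\ref{sec:mainproof}.

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and a randomized algorithm with the following guarantee for every uncertainty set $\Pcal$, penalty $D$ and shift cost $\nu\ge0$. Given $w_0\in\R^d$ and $\eps\in(0,\frac12]$, the algorithm returns with probability one a point $\hat w$ such that
\[
F(\hat w)-F(\ws)\le\eps\cdot\frac\mu2\norm{w_0-\ws}^2,
\]
and its expected number of oracle calls is at most $C\,(n\ln^{18}\kappa+\kappa^C)\ln(1/\eps)$.
\end{theorem}

By strong convexity, both the suboptimality and the squared distance to $\ws$ shrink by the factor $\eps$. The leading term is $n$ up to logarithms, as in the large-shift-cost rate of Prospect, but no condition on $\nu$ or on a Lipschitz constant remains. We have not optimized the exponents, and the value of $C$ given by the proof is large.

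\paragraph{Variants for Ill-Conditioned and Unregularized Objectives.}
Standard reductions extend the theorem to the remaining regimes.

\begin{corollary}\label{cor:variants}
\textup{(i)} For a universal $c_0>0$, the expected suboptimality in \eqref{eq:dro} can be reduced by the factor $\eps\le\frac12$ with $O\big((n+n^{1-c_0}\sqrt\kappa)\ln^{19}(n\kappa)\ln(1/\eps)\big)$ expected oracle calls.

\textup{(ii)} If $\risk\circ\ell$ has a minimizer of norm at most $R$, an $\eps$-minimizer can be found with $O(n\ln^{18}\kappa_\eps+\kappa_\eps^C)$ expected oracle calls, where $\kappa_\eps=\max\{2,\kappa_\Pcal LR^2/\eps\}$.
\end{corollary}

\section{Discussion}

On large datasets with smooth convex losses, robustness to bounded reweightings costs at most a polylogarithmic factor in passes per digit. The shift cost is not needed for this. Two questions remain open. The first is whether the second term of the complexity can be lowered to the $\sqrt{n\kappa}$ of accelerated ERM. The second is whether few passes can be achieved with polynomial computation between oracle calls. The scales $c_i$ act as a diagonal preconditioner between weights and losses, and learning them directly may be a route to such a method.

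\clearpage
\appendix
\part*{Appendix}
Appendix~\ref{sec:notation} lists the notation. Appendix~\ref{sec:objective} relates \eqref{eq:dro} to the local problem. Appendix~\ref{sec:analysis} analyzes Scout and proves the main results, using two probabilistic lemmas from Appendix~\ref{sec:technical}.

\section{Summary of Notation}\label{sec:notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$H$, $\gamma$; $(f,\us,\qs)$ & Known data of the local problem; unknown instance.\\
$\ub$, $V$ & Posterior mean and variance of $\us$.\\
$T_i^s$, $r_i$ & Best known affine minorant of $f_i$, and its expected error at $\us$.\\
$a_i$, $U$ & Label of index $i$, and posterior uncertainty about the labels.\\
$\Delta_i$, $g_i$, $\Pi$ & Model improvement, gain, and total weighted gain.\\
$(b,\lambda,\tau)$ & Class of a search probe: gap level, marking probability, pool fraction.\\
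$T$, $B$, $H_T$ & Frozen minorants of a rehearsal, residuals $f-T$, and recentered $H$.\\
$c^{(t)}$, $\omega^{(t)}$, $z_{t,k}$ & Scales, prices, and estimated weights in a rehearsal.\\
$\theta$, $\delta$, $\Lambda$ & Accuracy of a phase, negligible scale, and $\log_2(1/\delta)$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Properties of the Objective}\label{sec:objective}

We may increase $L$, so we assume $\kappa=\kappa_\Pcal L/\mu\ge2$. The function $\risk$ is convex and nondecreasing, its subgradients lie in $\Pcal$, and $\risk(l+t\ones)=\risk(l)+t$. One pass at $w$ determines the full-batch step
\[
p(w)=\operatorname*{arg\,min}_{w'}\Big\{\risk\big(\ell(w)+\nabla\ell(w)(w'-w)\big)+\frac\mu2\norm{w'}^2+\frac L2\norm{w'-w}^2\Big\}.
\]
Let $R(w)$ be the least integer power of two that is at least $3\kappa\norm{w-p(w)}$, with $R(w)=0$ if $p(w)=w$.

\begin{lemma}\label{lem:prox}
For every $w$,
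\begin{equation}\label{eq:prox}
F(p(w))-F(\ws)+\frac{L+\mu}2\norm{p(w)-\ws}^2\le\frac L2\norm{w-\ws}^2,
\end{equation}
and $\norm{w-\ws}\le R(w)\le12\kappa\norm{w-\ws}$.
\end{lemma}
\begin{proof}
The objective defining $p(w)$ is $(L+\mu)$-strongly convex and lies between $F$ and $F+\frac L2\norm{\cdot-w}^2$. Comparing its values at $p(w)$ and $\ws$ gives \eqref{eq:prox}. As $L/\mu\le\kappa$, it follows that $\norm{p(w)-\ws}\le(1-\frac1{3\kappa})\norm{w-\ws}$. Hence $\frac1{3\kappa}\norm{w-\ws}\le\norm{w-p(w)}\le2\norm{w-\ws}$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $R>0$ satisfy $R\ge\norm{w-\ws}$. One pass at $w$ determines a function $H$ as in Section~\ref{sec:problem}, with $\gamma=1/(4\kappa)$, for which there is an instance with $\us=(\ws-w)/R$. Each query to this instance costs one oracle call.
\end{lemma}
\begin{proof}
Round the tangents at $w$ to affine functions $A_i$ with rational coefficients, finely enough that
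\[
f_i(u)=\frac{\ell_i(w+Ru)-A_i(u)}{4LR^2}
\]
satisfies $|f_i(0)|\le\frac14$ and $\norm{\nabla f_i(0)}\le\frac14$. Each $f_i$ is convex and $\frac14$-smooth. The known function
\[
H^0(u,v)=\frac{\risk(A(u)+4LR^2v)+\frac\mu2\norm{w+Ru}^2}{4\kappa_\Pcal LR^2}-\frac\gamma2\norm u^2
\]
is convex on $\R^d\times\R^n$, since the quadratic terms cancel. It is $\frac1n$-Lipschitz in each $v_i$.

By optimality of $\ws$ there is $q\in\partial\risk(\ell(\ws))$ with $\nabla\ell(\ws)^\top q+\mu\ws=0$. Put $\qs=nq/\kappa_\Pcal\in[0,1]^n$. Then $H^0$ has the subgradient $(\xi,\qs/n)$ at $(\us,f(\us))$, where
\[
\xi=-\gamma\us-\tfrac1n\nabla f(\us)^\top\qs,\qquad \norm\xi\le\tfrac18+\tfrac12\le1 .
\]
Define $H(u,v)=\inf_{u'\in\R^d}\{H^0(u',v)+\norm{u-u'}\}+\frac\gamma2\norm u^2$. The infimum is jointly convex, $1$-Lipschitz in $u$, and $\frac1n$-Lipschitz in each $v_i$. It is at most $H^0$. Because $\norm\xi\le1$, it is at least the affine minorant of $H^0$ given by $(\xi,\qs/n)$. So it has the same value and the same subgradient as $H^0$ at $(\us,f(\us))$. Adding $\frac\gamma2\norm u^2$ yields \eqref{eq:opt}.
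\end{proof}

\section{Convergence Analysis of Scout}\label{sec:analysis}

Expectations in this section are over the prior and all coin tosses. In Steps 1--3, constants hidden by $O(\cdot)$ are universal and do not depend on $C_0$ or $C_1$. The proof has three steps.
\begin{enumerate}
\item We show that each index receives few marks, that tests are cheap, and that \textsc{Settle} leaves a small error.
\item We transfer two bounds from the random sets of a rehearsal to the marks of the next phase.
\item We combine these bounds to count the search probes.
\end{enumerate}
Call a state \emph{stable} if $\norm{\ub-x}\le\delta^2$ and no test applies. Every search probe and every probe in \textsc{Rehearse} starts from a stable state. For a fixed target and anchor, no procedure raises $V$ or $U$ in expectation. So in a stable state, a procedure with at most $Q$ queries lowers each of them by at most $\delta^{14}$ in expectation. In particular, a probe of any given index satisfies
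\begin{equation}\label{eq:stable}
\E_s\norm{\ub^+-\ub}\le\delta^7 .
\end{equation}

\subsection{Step 1: Analyze the search.}\label{sec:step1}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
Labels with $r_i(a)\le2\delta$ contribute at most $2\delta\le\theta/2$ to $\Pi$. Hence there is $b\in\Dcal$ for which the functions $\varphi^0_i(a)=\frac{g_i(a)}{2b}\ones\{b<r_i(a)\le2b\}\in[0,1]$ satisfy $\frac1n\sum_i2b\,\E_s[\qs_i\varphi_i^0(a_i)]\ge\theta/(2\Lambda)$. Indices with $\E_s\varphi_i^0(a_i)<2\delta$ contribute at most $4\delta\le\theta/(4\Lambda)$ to this sum. So for some $\lambda\in\Dcal$, the indices with $\lambda\le\E_s\varphi_i^0(a_i)<2\lambda$ contribute at least $\theta/(4\Lambda^2)$.

For these indices, let $\varphi_i$ be $\varphi_i^0$ scaled down to have mean $\lambda$. Set $\varphi_i=0$ for the others. The numbers $p_i=b\,\E_s[\qs_i\varphi_i(a_i)]\in[0,1]$ have average at least $\theta/(16\Lambda^2)$. Suppose that for every $\tau\in\Dcal$, fewer than $\tau n$ of them reach $\theta/(64\Lambda^3\tau)$. Their decreasing rearrangement on $(0,1]$ is then below $\theta/(64\Lambda^3\tau)$ to the right of $\tau$. Integrating over $(0,2\delta]$ and the intervals $(\tau,2\tau]$ bounds the average by $2\delta+\theta/(64\Lambda^2)$. By \eqref{eq:params} this is less than $\theta/(16\Lambda^2)$, a contradiction.
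\end{proof}

\begin{lemma}[Few marks per index]\label{lem:marks}
Fix $i$ and $b\in\Dcal$. From any state, the number $M$ of future marks of level $b$ on $i$ satisfies $\E_sM\le48$ and $\E_s(M-192\Lambda)_+\le48\delta^2$.
\end{lemma}
\begin{proof}
The function $\psi(r)=r/(r+b)$ is increasing and concave, so $\psi(r_i)$ is a supermartingale in $[0,1]$. Consider a search probe of $i$ at level $b$, and write $\tilde r=r_i(a_i)$ and $\Delta=\Delta_i(a_i)$. Jensen's inequality gives $\E_s\psi(r_i^+)\le\E_s\psi(\tilde r-\Delta)$. Since $\E_s\tilde r=r_i$,
\[
\psi(r_i)-\E_s\psi(r_i^+)\ \ge\ \E_s\Big[\frac{b(\tilde r-r_i)^2}{(r_i+b)^2(\tilde r+b)}+\big(\psi(\tilde r)-\psi(\tilde r-\Delta)\big)\Big],
\]
where the first term equals $\psi(r_i)+\psi'(r_i)(\tilde r-r_i)-\psi(\tilde r)$. Both terms are nonnegative.

Suppose $\varphi_i(a_i)>0$, so that $b<\tilde r\le2b$. If $\tilde r\ge2r_i$, the first term is at least $\frac{b(b/2)^2}{(2b)^2\cdot3b}=\frac1{48}$. Otherwise $g_i(a_i)=\Delta$, and the second term is at least $\psi'(2b)\Delta=\Delta/(9b)\ge\frac29\varphi_i(a_i)$. So the expected decrease of $\psi(r_i)$ is at least $\frac1{48}$ times the probability of a mark, and $\E_sM\le48$.

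From any state, the probability of $96$ more marks is thus at most $\frac12$. Iterating, the probability of $192\Lambda$ marks is at most $\delta^2$, and at most $48$ more are expected after that.
\end{proof}

\begin{lemma}[Auxiliary cost]\label{lem:aux}
The expected number of queries outside search probes is at most $2n$. The expected total number of queries is at most $n\delta^{-2}$, and Scout terminates almost surely.
\end{lemma}
\begin{proof}
The martingale $\ub$ stays in $W$ and moves by more than $\delta^2$ between anchor changes. By orthogonality of its increments, at most $\delta^{-4}$ anchor changes are expected. The target changes at most $\Lambda^3J^3\le\delta^{-13}$ times.

The quantity $V+U\in[0,2]$ is a supermartingale between these changes, and each change raises it by at most $1$. Each test lowers it by more than $\delta^{14}$ in expectation. So at most $2\delta^{-27}$ tests are expected, at a cost of $2\delta^{-36}\ln n\le n/2$ queries. The probes in \textsc{Rehearse} cost at most $2\delta^{-13}\le n/2$, and the first pass costs $n$.

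Each search probe gives a mark with probability at least $2\delta$. By Lemma~\ref{lem:marks}, at most $24n\Lambda/\delta$ search probes are expected. The total is at most $2n+48n\Lambda/\delta\le n\delta^{-2}$.
\end{proof}

\begin{lemma}[Settled states]\label{lem:settled}
When \textsc{Settle}$(u,\theta)$ returns, $V\le4\theta/\gamma$ and $\frac1n\sum_i\E_s[\qs_i\,r_i(a_i)]\le4\theta$.
\end{lemma}
\begin{proof}
After a probe of $i$, the answer $T_{i,x}$ is available as a minorant. Therefore
\[
\Delta_i(a_i)\ge\E_s[(T_{i,x}-T_i^s)(\ub^+)\mid a_i]\ge\E_s[(T_{i,x}-T_i^s)(x)\mid a_i]-\E_s[\norm{\ub^+-x}\mid a_i].
\]
The label determines $T_{i,x}(x)$ within $\delta^2$. Also $T_{i,x}(x)\ge f_i(x)-\delta^2$ and $\norm{x-\ub}\le\delta^2$. So the first term on the right is at least $(f_i-T_i^s)(\ub)-3\delta^2$. The second has mean at most $2\delta^2$ by \eqref{eq:stable}. Multiply by $\qs_i$, average, and use $\Delta_i\le g_i$ and Lemma~\ref{lem:gap} to obtain
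\[
\ip{\E_s\qs,r}+\tfrac\gamma2V\le\Pi+5\delta^2\le\theta+5\delta^2 .
\]
This proves the first claim. The second follows from $r_i(a)\le g_i(a)+2r_i$.
\end{proof}

\subsection{Step 2: Transfer the rehearsal to the marks.}\label{sec:step2}

Fix a phase $\theta>\theta_{\min}$ and a class $(b,\lambda,\tau)$. Put
\[
N=Pn,\qquad K=2P/\tau,\qquad \pi=1-(1-\lambda)^K,\qquad\text{so that}\qquad 2\delta\le\lambda\le\pi\le K\lambda .
\]
Consider the probes of this class among the first $N$ search probes of the \emph{next} phase $\theta/2$. Such a probe is \emph{recorded} if its index has had fewer than $K$ recorded probes before. Let $M_i$ be the number of marks that $i$ receives in recorded probes, and let $\Mcal=\{i:M_i\ge1\}$.

For the analysis only, select uniformly one of the $J$ rehearsals made for $(\lambda,\tau)$ in phase $\theta$, and draw independent uniform indices $j'_1,\dots,j'_J$. These \emph{auxiliary choices} are independent of the instance and of the run. From now on, $T,B,H_T,\omega^{(t)},z_{t,k}$ and so on refer to the selected rehearsal. Define
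\[
Y=B(\us),\qquad c=c^{(J)},\qquad \beta=\frac1J\sum_tB(\hat u_t),\qquad
\Ecal=\frac1J\sum_tH_T(\hat u_t,\hat y_t)+\ip{\qs,\beta}-H^\star .
\]
We have $Y,\beta\in[0,1]^n$, $\theta\le c_i\le1/\delta$, and $\theta/(\pi c_i)\le\omega_i^{(t)}\le1/\delta$. Moreover $H_T(\us,Y)=H^\star$, and \eqref{eq:opt} implies
\begin{equation}\label{eq:optT}
H_T(u,y)\ge H^\star+\ip{\qs,\ y-Y-\nabla B(\us)(u-\us)} .
\end{equation}

\begin{lemma}[The estimated weights see little error]\label{lem:weights}
For all $t$ and $k$, $\E[z_{t,k}Y_{j_{t,k}}]\le5\theta$.
\end{lemma}
\begin{proof}
Write $j=j_{t,k}$ and $z=z_{t,k}$, and let $s$ be the state before $j$ is drawn. Split
\[
Y_j=(f_j-T_j^s)(\us)+(T_j^s-T_j)(\us).
\]
For each value of $j$, conditioning on $a_j$ gives $\E_s[z(f_j-T_j^s)(\us)]=\E_s[z\,r_j(a_j)]=\E_s[\qs_jr_j(a_j)]$. By Lemma~\ref{lem:settled}, the first part contributes at most $4\theta$.

Since $z$ is known after the probe, the second part contributes $\E[z(T_j^s-T_j)(\ub^+)]$. Let $\ub_0$ be the posterior mean at the start of the rehearsal. If $j$ was not queried between that time and $s$, then $(T_j^s-T_j)(\ub_0)\le0$, so $(T_j^s-T_j)(\ub^+)\le\norm{\ub^+-\ub_0}$. Otherwise we use the bound $T_j^s-T_j\le1$.

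The rehearsal was selected uniformly from $J$ disjoint time intervals. Orthogonality of martingale increments gives $\E\norm{\ub^+-\ub_0}^2\le1/J$. By Lemma~\ref{lem:aux}, the selected rehearsal makes at most $n\delta^{-2}/J$ queries in expectation, so $j$ was queried with probability at most $\delta^2$. The second part therefore contributes at most $2\delta^2$.
\end{proof}

Let $\rho=1/(\Lambda(\Lambda+1))$. For $\alpha\in\R^n$ define the following random concave functions, where the minima are over $(u,y)\in W\times[0,1]^n$:
\begin{align*}
\Psi_t(\alpha)&=\min\Big\{H_T(u,y)+\frac1J\sum_kz_{t,k}B_{j_{t,k}}(u)-\ip{\alpha,\omega^{(t)}y}\Big\},\qquad t=1,\dots,J,\\
\Psi'(\alpha)&=\min\Big\{H_T(u,y)+\frac1J\sum_k\big(B_{j'_k}(u)-\beta_{j'_k}\big)_++\ip{\alpha,(\rho c/8-y)_+}\Big\}.
\end{align*}
In each case the last term has the form $\ip{\alpha,e(y)}$ with $e_i$ convex and $|e_i|\le1/\delta$.

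\begin{lemma}[The programs are cheap]\label{lem:cheap}
Fix the auxiliary choices, a state after phase $\theta$, and $\alpha\in[0,1]^n$. For each of these programs, a deterministic procedure finds an $n^{-3}$-minimizer with at most $Q$ queries.
\end{lemma}
\begin{proof}
Let $\Phi$ be the objective and $(u^\circ,y^\circ)$ a minimizer. For $\Psi'$, first spend $J^2$ queries to learn each $\beta_{j'_k}$ within $n^{-4}$. Given an iterate $u_m$, query the $J$ indices in the objective at $u_m$. Let $\Phi_m$ be $\Phi$ with each $B_j$ replaced by $T_{j,u_m}-T_j$ and $\beta$ replaced by its estimate. Then $\Phi_m$ is known, $\Phi_m-\frac\gamma2\norm u^2$ is convex, and
\[
\Phi_m-2n^{-4}\le\Phi\le\Phi_m+\tfrac12\norm{u-u_m}^2+2n^{-4}.
\]
Let $(u_{m+1},y_{m+1})$ minimize $\Phi_m+\frac12\norm{u-u_m}^2$. As in Lemma~\ref{lem:prox},
\[
\Phi(u_{m+1},y_{m+1})-\Phi(u^\circ,y^\circ)+\tfrac{1+\gamma}2\norm{u_{m+1}-u^\circ}^2\le\tfrac12\norm{u_m-u^\circ}^2+4n^{-4}.
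\]
Hence $\frac12\norm{u_m-u^\circ}^2\le2(1+\gamma)^{-m}+4n^{-4}/\gamma$, and the error is at most $n^{-3}$ after $O(\gamma^{-1}\ln n)$ iterations. The cost is $J^2+O(J\gamma^{-1}\ln n)\le Q$.
\end{proof}

We now interpolate between $\law_\pi$ and the real marks. For a state $s$, let $n_i(s)$ be the number of recorded probes of $i$ so far. Let $\law_s$ be defined like $\law_\pi$, except that coordinate $i$ is nonzero with probability
\[
\pi_i(s)=\begin{cases}1&\text{if $i$ has received a mark in a recorded probe},\\ 1-(1-\lambda)^{K-n_i(s)}&\text{otherwise.}\end{cases}
\]
At the start of phase $\theta/2$ we have $\law_s=\law_\pi$. Let $\law_{\rm end}$ be the law at the end of that phase. Under $\law_{\rm end}$, each $\alpha_i$ with $i\in\Mcal$ has mean $\frac12$.

\begin{lemma}[The marks look random]\label{lem:hybrid}
For each $\Psi\in\{\Psi_1,\dots,\Psi_J,\Psi'\}$, we have $\big|\E\int\Psi\,d\law_{\rm end}-\E\int\Psi\,d\law_\pi\big|=O(\delta)$.
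\end{lemma}
\begin{proof}
Fix the auxiliary choices. The function $\Psi$ depends only on the instance and on the history before phase $\theta/2$. So $X(s)=\int\Psi\,d\law_s$ changes only at recorded probes. Consider a state $s$ in which one of the first $N$ search probes is about to be made, with our class.

If index $i$ is drawn, $\pi_i$ changes by $\chi_i(\ones\{\text{mark}\}-\lambda)$. Here $\chi_i=(1-\lambda)^{K-n_i(s)-1}$ if $n_i(s)<K$ and $i$ has no recorded mark, and $\chi_i=0$ otherwise. Since $X$ is affine in $\pi_i$, its expected change is the average over the pool of
\begin{equation}\label{eq:increment}
\chi_i\,\E_s\big[(\varphi_i(a_i)-\lambda)\,m_i\big],\qquad
m_i=\int\!\!\int_0^1\big[\Psi(\alpha^{i\to\xi})-\Psi(\alpha^{i\to0})\big]\,d\xi\,d\law_s(\alpha),
\end{equation}
where $\alpha^{i\to\xi}$ is $\alpha$ with coordinate $i$ set to $\xi$. We show that a single cheap procedure estimates all the $m_i$ at once, so that stability forces these covariances to be small.

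\emph{The estimator.} Draw $\alpha\sim\law_s$, and let $y(\alpha)$ be the $y$-part of the point found in Lemma~\ref{lem:cheap}. For indices with $\chi_i>0$ we have $\pi_i(s)\ge\lambda$, and we set
\[
\hat m_i=\frac{\ones\{\alpha_i>0\}\,(1-\alpha_i)\,e_i(y(\alpha))}{n\,\pi_i(s)},\qquad |\hat m_i|\le\frac1{n\delta^2}.
\]
Fix the instance and the other coordinates of $\alpha$. The function $\psi(\xi)=n\Psi(\alpha^{i\to\xi})$ is concave and $\delta^{-1}$-Lipschitz on $\R$. Write $e(\xi)=e_i(y(\alpha^{i\to\xi}))$ for $\xi\in[0,1]$. Approximate optimality gives $\psi(\xi\pm\frac1n)\le\psi(\xi)+n^{-2}\pm e(\xi)/n$. By concavity, for almost every $\xi$,
\[
\psi'(\xi+\tfrac1n)-\tfrac1n\le e(\xi)\le\psi'(\xi-\tfrac1n)+\tfrac1n .
\]
It follows that
\[
\int_0^1|e-\psi'|\le\int_0^1\big[\psi'(\xi-\tfrac1n)-\psi'(\xi+\tfrac1n)\big]d\xi+\frac1n\le\frac5{\delta n}.
\]
Also $\int_0^1(\psi(\xi)-\psi(0))\,d\xi=\int_0^1(1-\xi)\psi'(\xi)\,d\xi$. So for every instance, the mean of $\hat m_i$ over $\alpha$ is within $5/(\delta n^2)$ of $m_i$.

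\emph{Using stability.} Now fix $\alpha$. The vector $\hat m$ is the output of a deterministic procedure with at most $Q$ queries. Let $s'$ be the state that running it would produce, and put
\[
\zeta_i=\sum_a\E_s\big(\mathbb P_{s'}(a_i=a)-\mathbb P_s(a_i=a)\big)^2 .
\]
The expected decrease of $U$ is $\frac1n\sum_i\zeta_i$, which is at most $\delta^{14}$. There are at most $9\delta^{-4}$ labels, so Cauchy--Schwarz gives
\[
\big|\E_s[(\varphi_i(a_i)-\lambda)\hat m_i]\big|\le\frac{\E_s\big|\E_{s'}\varphi_i(a_i)-\E_s\varphi_i(a_i)\big|}{n\delta^2}\le\frac{3\sqrt{\zeta_i}}{n\delta^4}.
\]
The pool has at least $\delta n$ members, so the average of $\sqrt{\zeta_i}$ over it is at most $\delta^6$. Averaging over $\alpha$, the pool average of \eqref{eq:increment} is at most $3\delta^2/n+5/(\delta n^2)$ in absolute value. There are at most $N\le n/\delta$ such steps, and summing over them completes the proof.
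\end{proof}

The next two lemmas are the two halves of the rehearsal argument. The quantity $\Ecal$ appears in them with opposite signs.

\begin{lemma}[Errors of marked indices]\label{lem:primal}
$\E\,\Ecal+\dfrac\theta{2\pi}\,\E\ip{\ones_\Mcal,Y/c}\le O(\Lambda\theta)$.
\end{lemma}
\begin{proof}
Fix a round $t$. The function $h_t$ is convex and $3$-Lipschitz. So the inner loop is online gradient descent on $W$ with convex $4$-Lipschitz losses, and its average regret is $O(J^{-1/2})$ \citep{zinkevich2003}. The $k$-th loss lies below $h_t+z_{t,k}B_{j_{t,k}}$ and is within $n^{-4}$ of it at $u_{t,k}$. Therefore
\[
\frac1J\sum_k\big[h_t(u_{t,k})+z_{t,k}B_{j_{t,k}}(u_{t,k})\big]\le\Psi_t(\alpha^{(t)})+O(\delta^2).
\]
The label of $j=j_{t,k}$ determines $B_j(u_{t,k})$ within $2\delta^2$, and $j$ is uniform. Hence
\[
\E[z_{t,k}B_j(u_{t,k})]\ge\E[\qs_jB_j(u_{t,k})]-2\delta^2=\E\ip{\qs,B(u_{t,k})}-2\delta^2 .
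\]
By convexity of $h_t$ and of $\ip{\qs,B(\cdot)}$,
\begin{equation}\label{eq:ogd}
\E\big[H_T(\hat u_t,\hat y_t)-\ip{\alpha^{(t)}\omega^{(t)},\hat y_t}+\ip{\qs,B(\hat u_t)}\big]\le\E\Psi_t(\alpha^{(t)})+O(\delta).
\end{equation}

The vector $\alpha^{(t)}$ is independent of the instance, the history before round $t$, and the indices $(j_{t,k})_k$. Given these, the function $\Psi_t$ depends on $\alpha^{(t)}$ only through the weights $(z_{t,k})_k\in[0,1]^J$. Lemma~\ref{lem:conc}, which is uniform in the weights, gives $\E\Psi_t(\alpha^{(t)})\le\E\int\Psi_t\,d\law_\pi+3\delta$. Apply Lemma~\ref{lem:hybrid}, evaluate the objective of $\Psi_t$ at $(\us,Y)$, and use Lemma~\ref{lem:weights}:
\begin{equation}\label{eq:plug}
\E\Psi_t(\alpha^{(t)})\le\E\int\Psi_t\,d\law_{\rm end}+O(\delta)\le\E H^\star+5\theta-\frac\theta{2\pi}\E\ip{\ones_\Mcal,Y/c}+O(\delta).
\end{equation}
Finally, each increment of $c_i^{(t)}$ is at most $1/(\pi J)\le\theta\le c_i^{(t-1)}$, so
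\[
\frac1J\sum_t\ip{\alpha^{(t)}\omega^{(t)},\hat y_t}=\frac\theta n\sum_i\sum_t\frac{c_i^{(t)}-c_i^{(t-1)}}{c_i^{(t-1)}}\le\frac{2\theta}n\sum_i\ln\frac{c_i}\theta=O(\Lambda\theta).
\]
Combine this with \eqref{eq:ogd} and \eqref{eq:plug}, averaged over $t$.
\end{proof}

\begin{lemma}[Weights of marked indices]\label{lem:dual}
$\dfrac\rho{16}\,\E\ip{\ones_\Mcal,c\,\qs}\le\E\,\Ecal+O(\theta)$.
\end{lemma}
\begin{proof}
We bound $\Psi'$ from above under $\law_\pi$ and from below everywhere.

\emph{A solution for every set.} Let $\mathcal F_t$ be generated by the instance, the auxiliary choices, and the history before round $t$. Let $S_t$ be the support of $\alpha^{(t)}$. It is independent of $\mathcal F_t$ and contains each index independently with probability $\pi$. We write $\E_S$ for an average over a fresh set $S$ with this law. For each $S$ of positive probability, define
\[
(u(S),y(S))=\frac1J\sum_t\E\big[(\hat u_t,\hat y_t)\mid\mathcal F_t,\ S_t=S\big]\in W\times[0,1]^n .
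\]
Put $\bar H=\E_SH_T(u(S),y(S))$, $\bar B_j=\E_SB_j(u(S))$ and $\bar y_i=\E_S[y_i(S)\mid i\in S]$. By Jensen's inequality, and since $\alpha_i^{(t)}\le\ones\{i\in S_t\}$,
\[
\bar H\le\frac1J\sum_t\E[H_T(\hat u_t,\hat y_t)\mid\mathcal F_t],\qquad
\bar B_j\le\frac1J\sum_t\E[B_j(\hat u_t)\mid\mathcal F_t],\qquad
\bar y_i\ge\frac1{\pi J}\sum_t\E[\alpha_i^{(t)}\hat y_{t,i}\mid\mathcal F_t].
\]
An average of $J$ martingale differences bounded by $1$ has $L^2$ norm at most $J^{-1/2}=\delta^2$. So, conditionally on the auxiliary choices,
\begin{equation}\label{eq:mart}
\E\bar H\le\E\frac1J\sum_tH_T(\hat u_t,\hat y_t),\qquad \E(\bar B_j-\beta_j)_+\le\delta^2,\qquad \E(c_i-\bar y_i)_+\le\theta+\delta .
\end{equation}

\emph{Serving almost every member of the set.} The value $y_i(S)$ is large only on average over the sets containing $i$. Smoothing makes it large for almost all of them. Given $S$, form $\tilde S$ by independently keeping the membership of each index with probability $\rho$ and resampling it otherwise. Let $(u^\circ(S),y^\circ(S))$ be the mean of $(u(\tilde S),y(\tilde S))$ given $S$. Since $\tilde S$ has the same law as $S$, convexity gives $\E_SH_T(u^\circ,y^\circ)\le\bar H$ and $\E_SB_j(u^\circ)\le\bar B_j$.

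Regard $y_i(S\cup\{i\})$ as a function $\phi$ of the memberships of the other indices. Its mean is $\bar y_i$. Since $y\ge0$, for $i\in S$ we have $y_i^\circ(S)\ge\rho\,(\mathsf T_\rho\phi)(S)$, where $\mathsf T_\rho$ is the noise operator of Appendix~\ref{sec:technical}. By Lemma~\ref{lem:rhc}, either $\bar y_i<2\delta$, or $y_i^\circ(S)\ge\rho\bar y_i/8$ with probability at least $1-\delta^2$ given $i\in S$. In both cases
\[
\E_S\big[\ones\{i\in S\}(\rho c_i/8-y_i^\circ(S))_+\big]\le(c_i-\bar y_i)_++2\delta .
\]

\emph{Upper bound.} For $z\in[0,1]^J$, let $\Psi^z$ be $\Psi'$ with $(B_{j'_k}(u)-\beta_{j'_k})_+$ replaced by $z_k(B_{j'_k}(u)-\beta_{j'_k})$. By the minimax theorem, $\Psi'=\max_z\Psi^z$ on $[0,1]^n$. Evaluate the objective of $\Psi^z(\alpha)$ at $(u^\circ(S),y^\circ(S))$, where $S$ is the support of $\alpha$. For every $z$ this gives
\[
\int\Psi^z\,d\law_\pi\le\bar H+\frac1J\sum_k(\bar B_{j'_k}-\beta_{j'_k})_++\frac1n\sum_i(c_i-\bar y_i)_++2\delta .
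\]
By Lemma~\ref{lem:conc}, $\int\Psi'\,d\law_\pi\le\max_z\int\Psi^z\,d\law_\pi+3\delta$. With \eqref{eq:mart} and Lemma~\ref{lem:hybrid},
\begin{equation}\label{eq:upper}
\E\int\Psi'\,d\law_{\rm end}\le\E\frac1J\sum_tH_T(\hat u_t,\hat y_t)+O(\theta).
\end{equation}

\emph{Lower bound.} Since $\qs_j\in[0,1]$ and $B_j$ is convex,
\[
(B_j(u)-\beta_j)_+\ge\qs_j\big(Y_j-\beta_j+\nabla B_j(\us)^\top(u-\us)\big).
\]
The right side is affine in $u$. Its value at $\us$ and its slope have norm at most $1$, and they do not depend on $j'_1,\dots,j'_J$. So its average over these indices is within $\epsilon'$ of its average over $[n]$, uniformly on $W$, for a random $\epsilon'$ with $\E\epsilon'\le3J^{-1/2}$. For $\alpha\in[0,1]^n$ and $y\ge0$ we also have $\alpha_i(\rho c_i/8-y_i)_+\ge\alpha_i\qs_i\rho c_i/8-\qs_iy_i$. Adding these bounds to \eqref{eq:optT}, all terms in $u$ and $y$ cancel:
\[
\Psi'(\alpha)\ge H^\star-\ip{\qs,\beta}+\frac\rho8\ip{\alpha,c\,\qs}-\epsilon' .
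\]
Integrate against $\law_{\rm end}$, take expectations, and compare with \eqref{eq:upper}.
\end{proof}

\subsection{Step 3: Count the search probes.}

\begin{proposition}\label{prop:phase}
In each phase, the probability of making $N=Pn$ or more search probes is at most $1/(10\Lambda)$.
\end{proposition}
\begin{proof}
Phase $1$ has no search probes because $\Pi\le1$. For phase $\theta/2$, fix a class and use the notation of Step 2. Define
\[
Z_i=\frac{\theta Y_i}{\pi c_i}+\rho c_i\qs_i\in[0,2/\delta].
\]
Adding Lemmas~\ref{lem:primal} and~\ref{lem:dual} gives $\E\ip{\ones_\Mcal,Z}=O(\Lambda\theta)$. Since $M_i\le192\Lambda\,\ones\{i\in\Mcal\}+(M_i-192\Lambda)_+$, Lemma~\ref{lem:marks} yields
\begin{equation}\label{eq:budget}
\E\sum_iM_iZ_i=O(\Lambda^2\theta n).
\end{equation}

We now show that every recorded probe uses up a fixed share of this budget. Consider a recorded probe of $i$ from state $s$. Given $s$ and the auxiliary choices, $c_i$ and $T_i$ are fixed, and $(T_i^s-T_i)(\ub)\ge0$. By \eqref{eq:class}, \eqref{eq:lip} and \eqref{eq:stable},
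\[
\E_s[\varphi_i(a_i)Y_i]=\E_s[\varphi_i(a_i)r_i(a_i)]+\E_s[\varphi_i(a_i)(T_i^s-T_i)(\ub^+)]\ge b\lambda-\delta^7\ge b\lambda/2 .
\]
Applying \eqref{eq:class} with $\theta/2$ and the inequality of arithmetic and geometric means,
\[
\E_s[\varphi_i(a_i)Z_i]\ge\frac{\theta b\lambda}{2\pi c_i}+\frac{\rho c_i\theta}{128\Lambda^3b\tau}
\ge\theta\sqrt{\frac{\rho\lambda}{64\Lambda^3\pi\tau}}\ge\frac{\theta}{16\Lambda^{5/2}\sqrt P}.
\]
The last step uses $\lambda/\pi\ge1/K=\tau/(2P)$ and $\rho\ge1/(2\Lambda^2)$. With \eqref{eq:budget}, the expected number of recorded probes is $O(\Lambda^{9/2}\sqrt P\,n)$.

During the first $N$ search probes, at most $N/K=\tau n/2$ indices reach $K$ recorded probes. The pool has at least $\tau n$ members, so each probe of our class is recorded with conditional probability at least $\frac12$. Summing over the $\Lambda^3$ classes, the number $N'$ of search probes in the phase satisfies $\E\min\{N',N\}=O(\Lambda^{15/2}\sqrt P\,n)$. Hence $\mathbb P(N'\ge N)=O(\Lambda^{15/2}/\sqrt P)$, which is at most $1/(10\Lambda)$ for $C_1$ large enough.
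\end{proof}

\begin{proposition}\label{prop:local}
Let $n\ge\delta^{-40}$. For every $H$ there is a randomized algorithm that makes $O(n\ln^{18}(1/\gamma))$ queries, takes its output in a fixed finite subset of $W$, and on every instance returns a point within $\gamma^2$ of $\us$ with probability at least $7/10$.
\end{proposition}
\begin{proof}
Fix a finitely supported prior and run Scout. There are at most $\Lambda$ phases, so by Proposition~\ref{prop:phase}, with probability at least $9/10$ each has fewer than $N$ search probes. By Lemma~\ref{lem:aux}, with probability at least $9/10$ there are at most $20n$ other queries. By Lemma~\ref{lem:settled}, the output satisfies $\E\norm{\ub-\us}^2\le4\theta_{\min}/\gamma\le\gamma^4/40$. So $\norm{\ub-\us}\le\gamma^2/2$ with probability at least $9/10$.

Stop the run if it exceeds $(2\Lambda P+20)n$ queries, and round the output to a fixed $\gamma^2/2$-net of $W$. The resulting algorithm succeeds with probability at least $7/10$ under the prior. Hence some deterministic decision tree with the same budget does so too.

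There are finitely many such trees, since queries, answers and outputs lie in finite sets. Consequently there are only finitely many patterns of success that an instance can induce on the trees. Von Neumann's minimax theorem, applied to this finite game, gives a distribution on trees that succeeds with probability at least $7/10$ on every instance.
\end{proof}

\subsection{Proof of Main Result}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=1/(4\kappa)$, so that $\delta^{-40}=\kappa^{O(1)}$. If $n<\delta^{-40}$, iterate $w\gets p(w)$. By \eqref{eq:prox}, $O(\kappa\ln(\kappa/\eps))$ passes suffice, which is $\kappa^{O(1)}\ln(1/\eps)$ calls.

Otherwise, start from $w=w_0$ and repeat the following attempt. Compute $R=R(w)$, and return $w$ if $R=0$. Form the local problem of Lemma~\ref{lem:local} and run the algorithm of Proposition~\ref{prop:local} to obtain $\hat u$. Let $w'=w+R\hat u$, and accept $w'$ as the new $w$ if $R(w')\le R/\kappa$. Only countably many functions $H$ can occur, so we may fix a mixed strategy for each of them in advance.

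An attempt costs $O(n\ln^{18}\kappa)$ calls. With probability at least $7/10$ it gives $\norm{w'-\ws}\le R/(16\kappa^2)$, and then $w'$ is accepted by Lemma~\ref{lem:prox}. After $m$ acceptances, $\norm{w-\ws}\le R(w)\le12\kappa^{1-m}\norm{w_0-\ws}$ with certainty. By \eqref{eq:prox} and $L\le\kappa\mu$, the point $\hat w=p(w)$ satisfies
\[
F(\hat w)-F(\ws)\le144\,\kappa^{3-2m}\cdot\frac\mu2\norm{w_0-\ws}^2 .
\]
Since $\kappa\ge2$, it suffices to take $m=O(\ln(1/\eps))$. The expected number of attempts is at most $10m/7$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
(i) If $\kappa\le2n^{1/C}$, apply Theorem~\ref{thm:main} directly. Otherwise let $\mu'=\kappa_\Pcal L/n^{1/C}\ge2\mu$. We use the accelerated proximal point method of \citet[Theorem 1.1 and Section 3]{frostig2015}. For any $\mu$-strongly convex $F$ and $\mu'\ge2\mu$, it reduces the expected suboptimality by the factor $\eps$ using $O(\sqrt{\mu'/\mu}\,\ln(1/\eps))$ subproblems. Each subproblem asks to reduce the suboptimality of $F+\frac{\mu'}2\norm{\cdot-w}^2$, starting from $w$, by the factor $4(1+2\mu'/\mu)^{3/2}$.

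After a translation, each subproblem has the form \eqref{eq:dro} with condition number at most $\max\{2,n^{1/C}\}$. By Theorem~\ref{thm:main} it costs $O(n\ln^{19}(n\kappa))$ expected calls. Since $\mu'/\mu=\kappa n^{-1/C}$, the claim holds with $c_0=1/(2C)$.

(ii) Apply Theorem~\ref{thm:main} with $\mu=\eps/R^2$, $w_0=0$ and relative accuracy $\frac12$. The regularized minimizer has norm at most $R$, so $\risk(\ell(\hat w))\le F(\ws)+\eps/4\le\min\risk\circ\ell+3\eps/4$.
\end{proof}

\section{Technical Results from Probability}\label{sec:technical}

\begin{lemma}\label{lem:conc}
Let $(\Psi^z)_{z\in[0,1]^J}$ be fixed functions on $[0,1]^n$. Suppose that $|\Psi^z-\Psi^{z'}|\le\norm{z-z'}_\infty$, and that changing one coordinate of the argument changes $\Psi^z$ by at most $1/(\delta n)$. Then for $\alpha\sim\law_\pi$,
\[
\E\sup_z\Big[\Psi^z(\alpha)-\int\Psi^z\,d\law_\pi\Big]\le3\delta .
\]
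\end{lemma}
\begin{proof}
Restricting $z$ to a grid of mesh $\delta$, which has at most $(2/\delta)^J$ points, costs at most $2\delta$. By McDiarmid's inequality, each centered variable is sub-Gaussian with variance proxy $1/(4\delta^2n)$. The expected maximum over the grid is therefore at most $\delta^{-1}\sqrt{J\ln(2/\delta)/(2n)}\le\delta$.
\end{proof}

On a finite product probability space, let $\mathsf T_\rho\phi$ be the average of $\phi$ when each coordinate is independently kept with probability $\rho$ and resampled otherwise. For positive $\phi$ and $p\ne0$, write $\norm\phi_p=(\E\phi^p)^{1/p}$.

\begin{theorem}[{\citealp[Corollary 1.11]{mossel2013}}]\label{thm:mos}
If $p'<p<1$ and $0<\rho\le(1-p)/(1-p')$, then $\norm{\mathsf T_\rho\phi}_{p'}\ge\norm\phi_p$ for every positive $\phi$.
\end{theorem}

\begin{lemma}\label{lem:rhc}
Let $\rho=1/(\Lambda(\Lambda+1))$. If $\phi$ takes values in $[0,1]$ and has mean $\bar\phi\ge2\delta$, then $\mathbb P(\mathsf T_\rho\phi<\bar\phi/8)\le\delta^2$.
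\end{lemma}
\begin{proof}
Take $p=1-1/\Lambda$ and $p'=-\Lambda$. Since $\phi^p\ge\phi$ and $\bar\phi\ge2^{-(\Lambda-1)}$, we have $\norm\phi_p\ge\bar\phi^{\,\Lambda/(\Lambda-1)}\ge\bar\phi/2$. Apply Theorem~\ref{thm:mos} to $\phi+t$ and let $t\downarrow0$ to get $\E(\mathsf T_\rho\phi)^{-\Lambda}\le(\bar\phi/2)^{-\Lambda}$. Markov's inequality bounds the probability by $4^{-\Lambda}=\delta^2$.
\end{proof}

\end{document}
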